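\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tlO}{\tilde{\mathcal{O}}}
\newcommand{\setto}{\leftarrow}
\newcommand{\up}[1]{\overline{#1}}
\newcommand{\low}[1]{\underline{#1}}

\title{\bf A Short Proof that Self-Play is Near-Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the sample complexity of self-play in two-player zero-sum
Markov games with $S$ states, $A$ and $B$ actions, and horizon $H$. Bai, Jin and
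Yu showed that \emph{Nash V-learning} finds an $\epsilon$-approximate Nash
equilibrium in $\tlO(H^6S(A+B)/\epsilon^2)$ episodes. Their proof and its later
simplifications rest on a high-probability regret theorem for adversarial
bandits. We give a self-contained proof, about two pages long, that examines one
update at a time. It uses one deterministic potential and one random potential,
and its only tail bound is Markov's inequality. With other hyperparameters, the
same proof gives the known improvement from $H^6$ to $H^5$. We also show that a
logarithmic factor in the original statement has to be corrected, and we prove
the theorem under either of two corrections.
\end{abstract}

\section{Introduction}

In multi-agent reinforcement learning, an agent can be trained by letting it play
against itself. The basic theoretical question about such \emph{self-play} is how
many games are needed before the learned policy is safe against every opponent.
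The standard model for this question is the two-player zero-sum Markov game
\citep{shapley}.

With $S$ states, $A$ and $B$ actions for the two players, and $H$ steps per
episode, finding an $\epsilon$-approximate Nash equilibrium takes
$\Omega(H^3S(A+B)/\epsilon^2)$ episodes \citep{jin2018,baijin}. The main theorem
of \citet[Theorem~5]{bjy} is that their Nash V-learning algorithm needs only
$\tlO(H^6S(A+B)/\epsilon^2)$, which is optimal in $S$, $A$, $B$ and $\epsilon$ up
to logarithms.

The algorithm is a few lines long, but its analysis takes ten lemmas. It expands
each value estimate as a weighted sum over past visits, proves a weighted bandit
regret bound, adds martingale concentration, and then runs a backward induction
over the values of auxiliary non-Markov policies. The simplest later argument
that we know, due to \citet{mao2022}, changes the algorithm so that the weights
become uniform. It still needs a high-probability bandit theorem, and it has to
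keep track of stages and restarts. This leads to the following question:
\begin{center}
{\bf Can the guarantee of Nash V-learning be read off from a single update?}
\end{center}
We show that it can. We never expand the updates into sums, and we use no regret
theorem.

\subsection{Our contributions}
\begin{itemize}[leftmargin=*]
\item We give a short proof of the sample complexity of Nash V-learning
(Section~\ref{sec:V}). The main idea is to add the error of the value estimate
against a fixed action to the negative log-probability of that action. One update
contracts this sum, in the sense of exponential moments. This one inequality does
the work of the regret analysis of Follow-the-Regularized-Leader (FTRL), the
concentration of the loss estimates, and the concentration of the transitions.
The whole proof is Appendix~\ref{app:V}, and it quotes no result from the
literature.

\item We prove the theorem under one explicit condition on the hyperparameters.
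The $H^6$ bound of \citep{bjy} and the $H^5$ bound of \citep{jlwy} both follow by
substitution.

\item We show that the learning rate printed in \citep{bjy}, which does not depend
on the failure probability $p$, cannot give a sample complexity linear in
$\log(1/p)$ (Section~\ref{sec:lower}). Our theorem covers both repairs: one keeps
the printed sample complexity, and the other keeps the printed learning rate.
\end{itemize}

\subsection{Related Work}

\paragraph{V-learning}
The algorithm and its certified policies are due to \citep{bjy}. The extended
version \citep{jlwy} isolates a weighted regret assumption, verifies it for FTRL,
and saves a factor of $H$. It also treats general-sum games, as do
\citep{song,maobasar}. \citet{mao2022} restart the bandit algorithm in stages of
geometrically growing length, so that an ordinary regret bound suffices. Recent
work continues to use this stage-based design \citep{huang}.
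Table~\ref{table:proofs} compares the arguments. Better dependence on $H$ is known
if one pays $AB$ in place of $A+B$ \citep{liu2021}, or has a generative model
\citep{li2022}. We claim no new rate.

\begin{table}[t]
\renewcommand{\arraystretch}{1.4}
\centering\small
\caption{\label{table:proofs} Proofs that $\tlO(H^dS(A+B)/\epsilon^2)$ episodes
suffice.}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Proof} & $d$ & \textbf{Why the estimates are valid} &
\textbf{Why the estimates are tight}\\ \hline
Original \citep{bjy} & 6 & weighted bandit regret theorem & sums of unrolled weights\\ \hline
Extended \citep{jlwy} & 5 & weighted bandit regret theorem & sums of unrolled weights\\ \hline
Stage-based \citep{mao2022} & 5 & Exp3-IX regret theorem in each stage & sums over stages\\ \hline
This paper & 6 and 5 & moment bound for one update & identity for one update\\ \hline
\end{tabular}
\end{table}

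\paragraph{Adversarial bandits}
The loss estimator in Nash V-learning is the implicit exploration (IX) estimator
of \citet{kocak}. We take from \citet{neu} the device of bounding it by the
logarithm of one plus an unbiased estimator. Neu's regret proof applies the
resulting concentration lemma twice, on top of the regret bound for exponential
weights. We apply the device once, to the whole increment of our potential.
Pairing the regret against an arm with an exponential-weights potential for that
arm appears already in the high-probability analysis of \citet{dani}, for a
different algorithm. Controlling a process through the drift of its exponential
moment is classical \citep{hajek}. That a bandit algorithm pays for not knowing
the confidence level was shown by \citet{gl}; Section~\ref{sec:lower} gives an
elementary instance of this.

\paragraph{Single-agent RL}
The step size $(H+1)/(H+t)$, and the recursion that loses a factor $1+1/H$ per
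step, come from the analysis of Q-learning by \citet{jin2018}. We reach the same
recursion by clearing the denominator and telescoping, as is often done in
stochastic approximation. Our last step is the usual verification argument of
dynamic programming.

\section{Preliminaries}

An episodic zero-sum Markov game has $H$ steps and $S$ states. The max-player has
$A$ actions and the min-player has $B$. We assume $AB\ge2$, since otherwise there
is nothing to learn. Every episode starts at a fixed state $s_1$. At step $h$ the
players see $s_h$ and simultaneously choose $a_h$ and $b_h$. The reward is
$r_h(s_h,a_h,b_h)\in[0,1]$, and the next state is
$s_{h+1}\sim\P_h(\cdot|s_h,a_h,b_h)$. Neither $r$ nor $\P$ is known. We write
$[\P_hV](s,a,b)=\E_{s'\sim\P_h(\cdot|s,a,b)}V(s')$.

\paragraph{Policies and best responses}
A general policy chooses each action from the history of the episode and from
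private randomness, which may be shared across steps. For policies $\mu$ and $\nu$
of the max-player and the min-player, $V_1^{\mu,\nu}(s_1)$ is the expected total
reward. The values against best responses are
$V_1^{\mu,\dagger}(s_1)=\inf_\nu V_1^{\mu,\nu}(s_1)$ and
$V_1^{\dagger,\nu}(s_1)=\sup_\mu V_1^{\mu,\nu}(s_1)$, both taken over general
policies.

\paragraph{Learning objective}
We want a pair of policies that no opponent can exploit by much.

\begin{definition}
A pair $(\hat\mu,\hat\nu)$ is an \textbf{$\epsilon$-approximate Nash equilibrium}
if $V_1^{\dagger,\hat\nu}(s_1)-V_1^{\hat\mu,\dagger}(s_1)\le\epsilon$.
\end{definition}

Throughout, $K$ is the number of episodes, $p\in(0,1]$ is the failure
probability, and $\iota=\log(SABHK/p)$. Note that $\iota\ge\log(AB)>1/2$.

\section{Optimistic Nash V-learning}\label{sec:V}

In this section we recall the algorithm of \citep{bjy}, and state its guarantee
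together with the two lemmas that imply it.

\begin{algorithm}[t]
\caption{Optimistic Nash V-learning \citep{bjy}, with clipping as in \citep{jlwy}}
\label{alg:V}
\begin{algorithmic}[1]
\STATE {\bfseries Initialize:} for all $h$, $\up U_h\setto H-h+1$;
$\low U_h,\up L_h,\low L_h,N_h\setto0$; $\mu_h,\nu_h\setto$ uniform.
\STATE {\bfseries Notation:} $\up V_h,\low V_h$ are $\up U_h,\low U_h$ clipped to
$[0,H-h+1]$, and $\up V_{H+1}=\low V_{H+1}=0$.
\FOR{episode $k=1,\dots,K$}
\FOR{step $h=1,\dots,H$}
\STATE at $s=s_h$, draw $a_h\sim\mu_h(\cdot|s)$ and $b_h\sim\nu_h(\cdot|s)$
independently.
\STATE observe the reward $r$ and the next state $s'$, and set
$t=N_h(s)\setto N_h(s)+1$.
\STATE $\up U_h(s)\setto(1-\alpha_t)\up U_h(s)+\alpha_t[r+\up V_{h+1}(s')+\up\beta_t]$.
\STATE $\low U_h(s)\setto(1-\alpha_t)\low U_h(s)+\alpha_t[r+\low V_{h+1}(s')-\low\beta_t]$.
\STATE $\up L_h(s,a)\setto(1-\alpha_t)\up L_h(s,a)
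+\alpha_t[H-r-\up V_{h+1}(s')]\,\I\{a=a_h\}/[\mu_h(a|s)+\up\gamma_t]$ for all $a$.
\STATE $\low L_h(s,b)\setto(1-\alpha_t)\low L_h(s,b)
+\alpha_t[r+\low V_{h+1}(s')]\,\I\{b=b_h\}/[\nu_h(b|s)+\low\gamma_t]$ for all $b$.
\STATE set $\mu_h(\cdot|s)\propto\exp[-(\up\eta_t/\alpha_t)\up L_h(s,\cdot)]$ and
$\nu_h(\cdot|s)\propto\exp[-(\low\eta_t/\alpha_t)\low L_h(s,\cdot)]$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm part I: learning values}
Algorithm~\ref{alg:V} lists both players' updates, which they can run separately.
Overlines belong to the max-player and underlines to the min-player. A superscript
$k$ marks a quantity at the start of episode $k$, and $s_h^k$ is the state at step
$h$ of that episode. The step size is $\alpha_t=(H+1)/(H+t)$. A player with $n$
actions ($n=A$ or $n=B$) uses
$(\eta_t,\gamma_t,\beta_t)=(\eta_1,\gamma_1,\beta_1)/\sqrt t$, where
\begin{equation}\label{eq:hyper}
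0<\gamma_1\le H\eta_1,\qquad
\beta_1\ge4H^2n\eta_1+\frac{12H^2\iota}{\gamma_1}+\sqrt{2H^3}.
\end{equation}
Our first lemma says that the two players' estimates approach each other. It
involves no probability.

\begin{lemma}\label{lem:gap}
Under \eqref{eq:hyper}, every run of Algorithm~\ref{alg:V} satisfies
\[
\frac1K\sum_{k=1}^K(\up V_1^k-\low V_1^k)(s_1)\le9H(\up\beta_1+\low\beta_1)\sqrt{S/K}.
\]
\end{lemma}

\begin{algorithm}[t]
\caption{Certified policy $\hat\mu$ \citep{bjy}; for $\hat\nu$, replace $\mu$ by $\nu$}
\label{alg:policy}
\begin{algorithmic}[1]
\STATE draw $k_1$ uniformly from $\{1,\dots,K\}$.
\FOR{step $h=1,\dots,H$}
\STATE observe $s_h$, draw $k_{h+1}\sim\sigma_h^{k_h}(s_h)$, and play an action
drawn from $\mu_h^{k_{h+1}}(\cdot|s_h)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm part II: certified policies}
For each $(h,s)$, let $\sigma_h(s)$ be a distribution over episodes, initially the
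point mass $\mathbf e_1$. If the $t$-th visit to $(h,s)$ occurs in episode $k$,
update it by
\begin{equation}\label{eq:sigma}
\sigma_h(s)\setto(1-\alpha_t)\sigma_h(s)+\alpha_t\mathbf e_k.
\end{equation}
After $t\ge1$ visits, the episode of the $i$-th visit has weight
$\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$. So Algorithm~\ref{alg:policy} is the
certified policy of \citep[Algorithm~4]{bjy}, with a convention for the case $t=0$
that is left unspecified there.

Suppose that a certified policy holds the index $k$ at $(h,s)$, and its opponent
plays a given action. The expected reward plus the expected next estimate is then
\begin{align*}
\low Q_h^k(s,b)&=\E_{j\sim\sigma_h^k(s)}\,\E_{a\sim\mu_h^j(\cdot|s)}
[r_h+\P_h\low V_{h+1}^j](s,a,b)&&\text{for }\hat\mu,\\
\up Q_h^k(s,a)&=\E_{j\sim\sigma_h^k(s)}\,\E_{b\sim\nu_h^j(\cdot|s)}
[r_h+\P_h\up V_{h+1}^j](s,a,b)&&\text{for }\hat\nu.
\end{align*}
Both lie in $[0,H-h+1]$, and both are used only in the analysis. Our second lemma
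says that no action of the opponent beats the current estimate.

\begin{lemma}\label{lem:cert}
Under \eqref{eq:hyper}, with probability at least $1-p$, for all $s,a,b$, $h\le H$
and $k\le K$,
\[
\low V_h^k(s)\le\low Q_h^k(s,b)\qquad\text{and}\qquad\up V_h^k(s)\ge\up Q_h^k(s,a).
\]
\end{lemma}

Summing Lemma~\ref{lem:cert} along an episode and applying Lemma~\ref{lem:gap}
gives the main result.

\begin{theorem}[Sample complexity of Nash V-learning]\label{thm:main}
Run Algorithm~\ref{alg:V} for $K$ episodes, with hyperparameters satisfying
\eqref{eq:hyper}. With probability at least $1-p$, the certified policies satisfy
\[
V_1^{\dagger,\hat\nu}(s_1)-V_1^{\hat\mu,\dagger}(s_1)
\le9H(\up\beta_1+\low\beta_1)\sqrt{S/K}.
\]
In particular, fix any $c\ge22$ and let $C=162c^2$. With probability at least
$1-p$, the pair $(\hat\mu,\hat\nu)$ is an $\epsilon$-approximate Nash equilibrium
in each of the following cases:\footnote{The rates of a player with one action
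have no effect on play. For such a player, read $\log n$ in (b) as $\log2$.}
\begin{align*}
&\text{\rm(a)}&\eta_t=\gamma_t&=\sqrt{\iota/(nt)},&
\beta_t&=c\sqrt{H^4n\iota/t},& K&\ge CH^6S(A+B)\iota/\epsilon^2;\\
&\text{\rm(b)}&\eta_t=\gamma_t&=\sqrt{(\log n)/(nt)},&
\beta_t&=c\sqrt{H^4n\iota^2/t},& K&\ge CH^6S(A+B)\iota^2/\epsilon^2;\\
&\text{\rm(c)}&H\eta_t=\gamma_t&=\sqrt{H\iota/(nt)},&
\beta_t&=c\sqrt{H^3n\iota/t},& K&\ge CH^5S(A+B)\iota/\epsilon^2.
\end{align*}
\end{theorem}

Case (a) has the step size, bonus, output policies and sample complexity of
\citep[Theorem~5]{bjy}, including the logarithm. Case (c) has the better rate of
\citep{jlwy,mao2022}.

We make two remarks on how our statement differs from the one printed in
\citep{bjy}. First, the pseudocode there stores the clipped value and caps it at
$H$. The proof there uses the unclipped recursion (Lemma~13), and its losses are
nonnegative only with the cap $H-h+1$ (Lemma~14). Algorithm~\ref{alg:V} follows
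that proof, as does the extended version \citep[Algorithm~1]{jlwy}. We do not
analyze the variant that stores the clipped value. Second, the printed theorem
combines the learning rate of (b) with the bonus and sample complexity of (a). The
next section shows that this combination is false, whichever way the values are
clipped.

\section{Hardness for Tuning without the Confidence Level}\label{sec:lower}

In this section we show that some change of logarithm is necessary. Nothing here
is used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:lower}
There is a game with $H=S=1$ and $A=B=2$ with the following property. If Nash
V-learning is run for $K$ episodes with $\eta_t=\gamma_t=\sqrt{(\log2)/(2t)}$,
then $(\hat\mu,\hat\nu)$ fails to be a $1/4$-approximate Nash equilibrium with
probability at least $e^{-o(K)}$. This probability does not depend on the bonuses
or on the clipping rule.
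\end{proposition}

If $K\ge CH^6S(A+B)\iota/\epsilon^2$ sufficed for this learning rate, with any
absolute constant $C$, the failure probability in this game would be at most
$4Ke^{-K/(64C)}$. Proposition~\ref{prop:lower} rules that out. The discrepancy
arises in the proof of \citep[Lemma~17]{bjy}, which bounds $\iota/\gamma_t$ by
$\sqrt{At\iota}$. That step is valid for the rate in case (a). The bound
$\tlO(H^6S(A+B)/\epsilon^2)$ is unaffected.

\section{Conclusion}
The guarantee of Nash V-learning follows from two facts about a single update. A
count-weighted gap between the players' estimates telescopes, and the error of an
estimate against an action, plus the negative log-probability of that action,
contracts. Working with these facts directly removes the unrolled weights, the
bandit regret theorem and the auxiliary policies from the analysis, without
introducing stages or restarts.

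\clearpage
\appendix

\section{Proof for Nash V-learning}\label{app:V}

In this section we prove the results of Section~\ref{sec:V}. Step $h+1$ is updated
after step $h$, so the update at step $h$ of episode $k$ uses $\up V_{h+1}^k$ and
$\low V_{h+1}^k$.

\subsection{Learning values}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $\beta=\up\beta_1+\low\beta_1\ge H$. We may assume $K\ge S$, since the
left-hand side is at most $H$. Put $D=\up U-\low U$ and
$\delta_h^k=(\up V_h^k-\low V_h^k)(s_h^k)$. If step $h$ of episode $k$ is the
$t$-th visit to $(h,s)$, subtracting the two value updates gives
\[
(H+t)D_h^{k+1}(s)=(t-1)D_h^k(s)+(H+1)\big(\delta_{h+1}^k+\beta/\sqrt t\big).
\]
Clipping is monotone and $1$-Lipschitz, so $0\le\up V-\low V\le D$ holds at all
times, by induction on the updates. Hence the potential
$\Phi_h^k=\sum_s(H+N_h^k(s))D_h^k(s)$ is nonnegative, starts at
$\Phi_h^1\le SH^2$, and satisfies
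\[
\Phi_h^{k+1}-\Phi_h^k\le-H\delta_h^k+(H+1)\big(\delta_{h+1}^k+\beta/\sqrt t\big).
\]
Sum over $k$ and divide by $H$. The terms $1/\sqrt t$ add up to at most
$\sum_s2(N_h^{K+1}(s))^{1/2}\le2\sqrt{SK}$, and $SH\le\beta\sqrt{SK}$. Therefore
\[
\sum_{k=1}^K\delta_h^k\le\Big(1+\frac1H\Big)
\Big(\sum_{k=1}^K\delta_{h+1}^k+3\beta\sqrt{SK}\Big).
\]
Since $\delta_{H+1}^k=0$ and $(1+1/H)^H\le3$, we obtain
$\sum_k\delta_1^k\le9H\beta\sqrt{SK}$.
\end{proof}

\subsection{Certified policies}

We start with an auxiliary inequality about one policy update. It says that when
the player does worse than an action $b$, the probability of $b$ grows enough to
compensate.

\begin{lemma}\label{lem:step}
Let $\nu$ be a positive distribution on $B$ actions, let $b'\sim\nu$, and let
$y\in[0,H]$ be a random loss, which may depend on $b'$. Given $\rho\in[0,1]$ and
$0<\gamma\le H\eta$, define
\[
\hat y(i)=\frac{y\,\I\{i=b'\}}{\nu(i)+\gamma},\qquad
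\nu^+(i)=\frac{\nu(i)^\rho e^{-\eta\hat y(i)}}{Z},\qquad
\lambda=\frac{\gamma}{2H},\qquad\theta=\frac\lambda\eta,
\]
where $Z$ normalizes $\nu^+$. Then for every action $b$, with $q=\E[y\mid b'=b]$,
\[
\log\E\exp\Big(\lambda(y-q)+\theta\log\frac{\nu(b)^\rho}{\nu^+(b)}\Big)
\le4\lambda H^2B\eta+(1-\rho)(\lambda H+\log B).
\]
\end{lemma}

\begin{proof}
Let $w=\nu(b')$ and $g=2H\eta\ge\gamma+\eta y$. The exponent equals
$W-\lambda q$, where $W=\lambda y+\lambda\hat y(b)+\theta\log Z$. Using in turn
$\hat y\ge0$, concavity of $x^\rho$, and $1-e^{-x}\ge x/(1+x)$,
\[
Z\le\sum_i\big(\nu(i)e^{-\eta\hat y(i)}\big)^\rho
\le B^{1-\rho}\Big(1-w\big(1-e^{-\eta y/(w+\gamma)}\big)\Big)^\rho
\le B^{1-\rho}\exp\Big(-\frac{\rho\eta yw}{w+g}\Big).
\]
Next,
\[
1-\frac{\rho w}{w+g}\le1-\rho+\frac g{w+g}\le1-\rho+g+\frac{\min\{g,1\}}{w+\gamma},
\]
because $g/(w+g)$ is at most the last term if $g\le1$, and at most $g$ otherwise.
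Since $y\le H$ and $\theta\le1$, the two displays give
\[
W\le(1-\rho)(\lambda H+\log B)+\lambda Hg+\frac u{w+\gamma},
\qquad u=\lambda y\,\I\{b'=b\}+\lambda H\min\{g,1\}.
\]
As $0\le u\le2\lambda H=\gamma$, we have $u/(w+\gamma)\le u/(w+u)\le\log(1+u/w)$.
The factor $1/w$ cancels the probability of drawing $b'$, so
\[
\E\,e^{u/(w+\gamma)}\le1+\sum_i\E[u\mid b'=i]\le\exp(\lambda q+\lambda HgB).
\]
The claim follows from $\lambda Hg(B+1)\le4\lambda H^2B\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Fix $(h,s,b)$ and consider the min-player. Write $U,Q,L,\nu$ for the current values
of $\low U_h(s)$, $\low Q_h(s,b)$, $\low L_h(s,\cdot)$, $\nu_h(\cdot|s)$, and drop
the underlines from the hyperparameters. These four quantities change only at
visits to $(h,s)$.

Suppose that the $t$-th visit occurs in episode $k$. Condition on everything before
its actions are drawn, and mark updated values by $+$. Let
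$y=r+\low V_{h+1}^k(s')\in[0,H]$ and $b'=b_h$, and take $\hat y$ and $q$ from
Lemma~\ref{lem:step} with $\gamma=\gamma_t$. The two actions are independent, so
$q=\E_{a\sim\mu_h^k(\cdot|s)}[r_h+\P_h\low V_{h+1}^k](s,a,b)$. By
Algorithm~\ref{alg:V} and \eqref{eq:sigma}, $U$, $Q$ and $L$ all follow the rule
$x^+=(1-\alpha_t)x+\alpha_tv$, with inputs $v=y-\beta_t$, $q$ and $\hat y$
respectively. With $\kappa_t=\eta_t/\alpha_t$ and $\kappa_0=0$, this rule reads
\begin{equation}\label{eq:rule}
\kappa_tx^+=\rho_t\kappa_{t-1}x+\eta_tv,\qquad
\rho_t=\frac{t-1}{H+t-1}\sqrt{\frac{t-1}t}.
\end{equation}
In particular $\nu^+\propto\nu^{\rho_t}e^{-\eta_t\hat y}$. Also $\rho_t\in[0,1]$
and $1-\rho_t\le H/t+1/t\le2H/t$.

Let $\lambda_t=\gamma_t/(2H)$, and note that $\theta=\lambda_t/\eta_t$ does not
depend on $t$. Define the potential by $X=0$ before the first visit, and after
$t\ge1$ visits by
\[
X=\theta\Big[\kappa_t(U-Q)+\log\frac1{\nu(b)}\Big]+2\iota.
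\]
By \eqref{eq:rule}, at the $t$-th visit (including the first, where $\rho_1=0$),
\[
X^+-\rho_tX=\lambda_t(y-q)+\theta\log\frac{\nu(b)^{\rho_t}}{\nu^+(b)}
-\lambda_t\beta_t+2(1-\rho_t)\iota.
\]
Lemma~\ref{lem:step} and $\log B\le\iota$ now give
\[
\log\E\,e^{X^+-\rho_tX}\le\lambda_t\Big[4H^2B\eta_t
+(1-\rho_t)\frac{6H\iota}{\gamma_t}+(1-\rho_t)H-\beta_t\Big]\le0.
\]
The last step is \eqref{eq:hyper} divided by $\sqrt t$, after bounding $1-\rho_t$
by $2H/t$ in the second term and by $\sqrt{2H/t}$ in the third. Thus, conditionally
on the past,
\[
\E\,e^{X^+}\le e^{\rho_tX}\le e^X+1.
\]
Each episode visits $(h,s)$ at most once, so unconditionally $\E\,e^{X^k}\le k$.

If $\low V_h^k(s)>\low Q_h^k(s,b)$, then $\low V_h^k(s)>0$. So $(h,s)$ has been
visited and $U^k\ge\low V_h^k(s)>Q^k$, which forces $X^k>2\iota$. By Markov's
inequality, this has probability at most $Ke^{-2\iota}$.

For the max-player, $U=H-\up U_h(s)$, $Q=H-\up Q_h(s,a)$ and $L=\up L_h(s,\cdot)$
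follow the same rule with $y=H-r-\up V_{h+1}^k(s')\in[0,H]$. If
$\up V_h^k(s)<\up Q_h^k(s,a)$, then $\up V_h^k(s)<H-h+1$, so again $(h,s)$ has been
visited and $U^k>Q^k$. The same bound therefore applies. A union bound over $h$,
$s$, $k$ and the $A+B$ actions leaves a failure probability of at most
$HS(A+B)K^2e^{-2\iota}\le p^2(A+B)/(AB)^2\le p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a run of Algorithm~\ref{alg:V} for which the conclusion of
Lemma~\ref{lem:cert} holds. Let $\hat\mu$ play a new episode against any general
policy $\nu$. The moves are simultaneous, so given $(k_h,s_h)$ the fresh draws
$(k_{h+1},a_h)$ are independent of $b_h$. Hence
\[
\E\big[r_h(s_h,a_h,b_h)+\low V_{h+1}^{k_{h+1}}(s_{h+1})\big]
=\E\,\low Q_h^{k_h}(s_h,b_h)\ge\E\,\low V_h^{k_h}(s_h).
\]
Summing over $h$ gives $V_1^{\hat\mu,\nu}(s_1)\ge\frac1K\sum_k\low V_1^k(s_1)$. In
the same way, $V_1^{\mu,\hat\nu}(s_1)\le\frac1K\sum_k\up V_1^k(s_1)$ for every
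$\mu$. Lemma~\ref{lem:gap} now gives the first claim.

For the three cases, recall that $\iota\ge\max\{\log n,1/2\}$. The lower bound on
$\beta_1$ required by \eqref{eq:hyper} is then at most $18\sqrt{H^4n\iota}$ in (a),
at most $18\sqrt{H^4n\iota^2/\log n}\le22\sqrt{H^4n\iota^2}$ in (b), and at most
$18\sqrt{H^3n\iota}$ in (c). So \eqref{eq:hyper} holds in each case, and the stated
values of $K$ suffice because $(\sqrt A+\sqrt B)^2\le2(A+B)$.
\end{proof}

\section{Proof of Hardness for Tuning without the Confidence Level}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let both action sets be $\{1,2\}$, and let $r_1(s_1,a,b)=b/2$. Since $H=1$, the
value estimates have no effect on play. Let $b_t$ be the min-player's action in
episode $t$, let $w_t=\nu_1^t(1|s_1)$, and let $z_t=\log((1-w_t)/w_t)$. By
\eqref{eq:rule}, $z_1=0$ and
\[
z_{t+1}=\rho_tz_t+\eta_t\xi_t,\qquad
\xi_t=\begin{cases}1/(2(w_t+\eta_t))&\text{if }b_t=1,\\
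-1/(1-w_t+\eta_t)&\text{if }b_t=2.\end{cases}
\]
Fix $\delta\in(0,1/2)$ and let $z^\star=\log((1-\delta)/\delta)>0$. Consider the
deterministic action sequence in which $b_t=1$ exactly when $z_t\le z^\star$. Along
it, each action $1$ has conditional probability at least $\delta$, and each action
$2$ has conditional probability at least $1-\delta$.

We first show that this sequence produces a bad output. We have
$1/4\le|\xi_t|\le1/\delta$ and $|\eta_t\xi_t|\le1$, so $z_t\in[-1,z^\star+1]$ by
induction. Since $1-\rho_t\le2/t=o(\eta_t)$,
\begin{equation}\label{eq:z}
z_{t+1}-z_t=\eta_t(\xi_t+o(1)).
\end{equation}
For large $t$, then, $z_t$ moves up when $z_t\le z^\star$ and down otherwise. The
step lengths tend to zero and have a divergent sum. Hence $z_t\to z^\star$ and
$w_t\to\delta$. For $k\ge2$, the distribution $\sigma_1^k(s_1)$ gives each $j<k$ a
weight proportional to $j$. So the probability $\hat w$ that $\hat\nu$ plays action
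$1$ also tends to $\delta$ as $K\to\infty$, and
\[
V_1^{\dagger,\hat\nu}(s_1)-V_1^{\hat\mu,\dagger}(s_1)=\frac{1-\hat w}2
\longrightarrow\frac{1-\delta}2>\frac14.
\]

It remains to bound the probability of the sequence. Since $z_t$ is bounded and
$1/\eta_t$ increases, summation by parts gives
$\sum_{t\le K}(z_{t+1}-z_t)/\eta_t=O(\sqrt K)$. By \eqref{eq:z},
$\sum_{t\le K}\xi_t=o(K)$. If $m$ of the first $K$ actions equal $1$, this says
that
\[
\frac m{2\delta}-\frac{K-m}{1-\delta}=o(K),\qquad\text{so}\qquad
\frac mK\longrightarrow\frac{2\delta}{1+\delta}<2\delta.
\]
For all large $K$, the algorithm therefore follows the sequence, and fails, with
probability at least $(\delta^{2\delta}(1-\delta))^K$. The base tends to $1$ as
$\delta\to0$, which proves the proposition.
\end{proof}

\end{document}
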